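\documentclass[letterpaper,10pt]{scrartcl}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\KL}[2]{\mathrm{KL}\left( #1 \,\|\, #2 \right)}
\newcommand{\btheta}{{\boldsymbol\theta}}
\newcommand{\bvartheta}{{\boldsymbol\vartheta}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bn}{{\boldsymbol n}}
\newcommand{\btau}{{\boldsymbol\tau}}
\newcommand{\strain}{\dot{\boldsymbol\epsilon}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dBL}{\mathrm{d}_{\mathrm{BL}}}
\newcommand{\dav}{\overline{\mathrm{d}}}
\newcommand{\Wav}{\overline{\mathrm{W}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
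\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Size-independent complexity of localized multilevel Stein variational gradient descent for posterior marginals, with an application to glaciers and ice sheets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multilevel Stein variational gradient descent approximates a posterior by moving particles through a hierarchy of surrogate models. We study it when the numbers of parameters and observations grow with the size of a one- or two-dimensional domain. With localized Gaussian kernels and a start from the Gaussian prior, it recovers the single-parameter posterior marginals to any given accuracy, in expectation and on average over sites and finest-level iterations. The numbers of particles, iterations and levels do not depend on the size of the domain. The forward map must be bounded, have algebraically decaying interactions, and admit smooth surrogates with exponentially decaying interactions. Log-concavity, weak coupling and convergence rates are not assumed. In one dimension the data are arbitrary, subject to a sub-Gaussian bound. In two dimensions they are drawn from the model, and the prior mean carries an arbitrarily small Gaussian perturbation. We verify the hypotheses for the inference of basal sliding under Glen's flow law, with thickness bounded above and below, a positive friction floor, locally averaged observations, and a regularized finite element hierarchy. The dependence on the accuracy is not explicit.
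\end{abstract}

\section{Introduction}

Bayesian inverse problems combine prior information with noisy observations of a physical model. In geophysics, both the parameters and the observations are often spread over a large region. An example is the sliding coefficient beneath a glacier or an ice sheet, which is inferred from surface velocities \cite{PMSG,IPSG}. If the region grows at a fixed sensor density, then the numbers of parameters and observations grow together, and one cannot expect the data to inform only a subspace of fixed dimension. Every gradient of the log posterior requires the solution of a nonlinear partial differential equation (PDE). A basic question is whether the number of solves can nevertheless stay bounded, without replacing the posterior by a Gaussian.

Stein variational gradient descent (SVGD) \cite{LW} approximates the posterior with interacting particles. Its multilevel version (MLSVGD) \cite{AVP} moves the particles with increasingly accurate surrogate models. Alsup, Hartland, Peherstorfer and Petra \cite{AHPP} applied MLSVGD to the Arolla glacier and bounded its cost in the mean-field limit. Their bound assumes a uniform decay rate for the Kullback--Leibler (KL) divergence and a bound on the density of the iterates relative to the prior. It also contains the inverse of the normalizing constant of the posterior, which is exponentially large in the number of noisy observations in the regime above. The multilevel analysis in \cite{WZ} treats finitely many particles over a fixed time horizon. Finite-particle rates in the kernel Stein discrepancy are known \cite{BBG,Improved}, but the Wasserstein rates derived from them in \cite{BBG} deteriorate with the dimension. The strong mean-field rates of \cite{CCCF} for continuous kernels require a start near the target.

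We answer the question for single-parameter marginals, which determine the posterior mean field and the pointwise uncertainties. Theorem~\ref{thm:main} shows that MLSVGD with the localized kernels of \cite{WZL,Zhuo} reaches any prescribed error with a number of gradient evaluations independent of the size of the domain. The error is measured in expectation and averaged over sites and finest-level iterations. The theorem concerns the discrete-time algorithm with finitely many particles, started from the prior, at any fixed noise level. It needs a bounded, local forward map with smooth, local surrogates. On a line, the data only have to satisfy a sub-Gaussian bound. In the plane, they are drawn from the model and the prior mean has a random Gaussian perturbation. Theorem~\ref{thm:glacier} verifies the hypotheses for Stokes flow with the unregularized Glen law, for every flow exponent $n>1$. It covers flowlines and three-dimensional ice sheets under the conditions on geometry, friction and sensors in Section~\ref{sec:model}.

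The main difficulty is that SVGD only finds approximately stationary distributions. For a general non-log-concave target, these can be far from the target. Theorem~\ref{thm:KL} and Proposition~\ref{prop:stein} show that, under our assumptions, they have nearly correct marginals. Earlier dimension-independent localization results rely on Gaussianity, log-concavity or weak coupling \cite{MTM,CLT}, and conditioning on data can create long-range order \cite{RvH}. The polynomial-time guarantees of \cite{NW,Wang} concern a different regime, in which the posterior concentrates on a fixed domain.

The closest earlier work is that of El Alaoui and Montanari \cite{EM}. They consider finite alphabets and edge observations on amenable graphs. For almost every fraction of revealed labels, they show that posterior marginals are approximately determined by nearby data. We use their idea of bounding information by the size of a boundary. To reach every perturbation size in the plane, we combine it with the idea of Aizenman and Wehr \cite{AW}, quantified in \cite{DHP}, that the fluctuations of the noise in a square are as large as its boundary. We then pass from the posterior itself to all distributions with small KL divergence per site, for forward maps of infinite range. The joint-entropy identity for the particles is from \cite{BBG}. Arguing through approximate stationarity is in the spirit of \cite{HS,LMRRW}.

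Our thresholds come partly from compactness arguments and are not practical estimates. We do not claim that the coarse levels reduce them, and we do not treat a single global kernel or the joint law of all parameters.

Section~\ref{sec:prelim} fixes the setting and the algorithm. Section~\ref{sec:analysis} proves the general bound, Section~\ref{sec:ice} applies it to ice flow, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

This section describes inverse problems on growing domains, the error measure, and the localized form of MLSVGD.

\subsection{Bayesian inverse problems on growing domains}

Let $D\in\{1,2\}$, $\Lambda=\{1,\dots,m\}^D$ and $d=m^D$. Each site $i\in\Lambda$ carries a parameter $\theta_i\in\R$ and an observation $y_i\in\R^q$. The parameter-to-observable map $G=(G_i)_{i\in\Lambda}$ is measurable, and $G^{(\ell)}$, $\ell\in\mathbb N$, are its surrogates. We put $G^{(\infty)}=G$. After rescaling, the noise covariance is $\eye$ and the prior is $\pi_0=N(\ba,\eye)$, so small noise corresponds to a large $G$. The posteriors are
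\[
\pi^{(\ell)}(\btheta)\propto \mathrm e^{-U^{(\ell)}(\btheta)}\pi_0(\btheta)\,,\qquad U^{(\ell)}(\btheta)=\tfrac12\norm{\by-G^{(\ell)}(\btheta)}^2\,,\qquad \pi=\pi^{(\infty)}\,.
\]
We call $(\by,\ba)$ the data. A \emph{random distribution} is a probability measure on $\R^\Lambda$ that depends measurably on the data and on an independent random seed. The symbol $\E$ averages over both.

Distances in $\Lambda$ are measured in the maximum norm, and $\Lambda(x,t)=\{i\in\Lambda:|i-x|\le t\}$. The \emph{$R$-tiles} are the nonempty sets $\Lambda\cap(Rk+\{1,\dots,R\}^D)$ with $k\in\mathbb Z^D$. There are at most $2^Dd/R^D$ of them if $R\le m$, and they are nested when $R$ runs through the powers of two. For $S\subset\Lambda$, we write $\btheta_S$ for the restriction and $\btheta\one_S$ for its extension by zero. We write $\mu_S$ and $\mu_i$ for marginals, and $\mu(f)=\int f\dd\mu$.

The error is the site-averaged Wasserstein distance
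\[
\Wav(\mu,\nu)=\frac1d\sum_{i\in\Lambda}\mathrm W_1(\mu_i,\nu_i)\,,
\]
which in particular bounds the mean absolute error of the mean field. The proofs use
\[
\dav(\mu,\nu)=\frac1d\sum_{i\in\Lambda}\dBL(\mu_i,\nu_i)\,,\qquad \dBL(\mu_i,\nu_i)=\sup\{\mu_i(f)-\nu_i(f): 0\le f\le1,\ \mathrm{Lip}(f)\le1\}\,.
\]
The metric $\dBL$ is jointly convex, is bounded by the total variation distance, and metrizes weak convergence. Truncating a Lipschitz function with $f(0)=0$ at $\pm M$ gives
\begin{equation}\label{eq:W}
\Wav(\mu,\nu)\le 2M\,\dav(\mu,\nu)+\frac{\mu(\norm{\btheta}^2)+\nu(\norm{\btheta}^2)}{Md}\,,\qquad M\ge1\,.
\end{equation}
We also use Pinsker's inequality and the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
\mu(f)\le\KL{\mu}{\nu}+\log\nu(\mathrm e^f)\,.
\end{equation}

\subsection{Stein variational gradient descent with localized kernels}

Fix a bandwidth $h>0$ and a window radius $w\in\mathbb N$. Following \cite{WZL,Zhuo}, coordinate $j$ has its own kernel
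\[
K_j(\btheta',\btheta)=\exp\Big(-\frac1{2h^2}\sum_{k\in\Lambda(j,w)}(\theta_k'-\theta_k)^2\Big)\,,
\]
with reproducing kernel Hilbert space $\mathcal H_j$. For a distribution $\mu$ with finite second moment, the SVGD velocity on level $\ell$ has the components
\[
v^{(\ell)}_j[\mu](\btheta)=\int\Big(K_j(\btheta',\btheta)\,\partial_j\log\pi^{(\ell)}(\btheta')+\partial_{\theta_j'}K_j(\btheta',\btheta)\Big)\dd\mu(\btheta')\,.
\]
With $\mathcal S^{(\ell)}_j\varphi=\partial_j\varphi+\varphi\,\partial_j\log\pi^{(\ell)}$, the reproducing property gives
\begin{equation}\label{eq:rep}
\mu(\mathcal S^{(\ell)}_j\varphi)=\langle v^{(\ell)}_j[\mu],\varphi\rangle_{\mathcal H_j}\,,\qquad\varphi\in\mathcal H_j\,.
\end{equation}
The Stein discrepancy is defined by $\mathbb D_\ell(\mu)^2=\sum_j\norm{v_j^{(\ell)}[\mu]}^2_{\mathcal H_j}$.

\subsection{Multilevel Stein variational gradient descent}\label{sec:algo}

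MLSVGD draws $N$ independent particles $\btheta^{[1]},\dots,\btheta^{[N]}$ from $\pi_0$. For $\ell=1,\dots,L$ it performs $\tau_\ell$ simultaneous updates
\begin{equation}\label{eq:update}
\btheta^{[k]}\leftarrow\btheta^{[k]}+\delta\,v^{(\ell)}[\hat\mu](\btheta^{[k]})\,,\qquad k=1,\dots,N\,,
\end{equation}
where $\hat\mu$ is the current empirical measure and $\delta>0$ is the step size. We write $\hat\mu_\tau$ for the empirical measure after $\tau$ updates on level $L$. The method evaluates $N\sum_\ell\tau_\ell$ gradients of log posteriors. Single-level SVGD is the case $\tau_1=\dots=\tau_{L-1}=0$.

\section{Size-independent analysis of MLSVGD}\label{sec:analysis}

We first show that a small KL divergence per site forces the marginals to be nearly correct. We then deduce the same for a small Stein discrepancy per site, and finally show that MLSVGD attains a small discrepancy.

\subsection{Assumptions and basic estimates}

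\begin{assumption}\label{asm:local}
There are $b_0,\kappa>0$ such that $|G_i|\le b_0$ for all $i$, and
\[
\sum_{i\in\Lambda(x,t)}|G_i(\btheta)-G_i(\btheta')|^2\le b_0\,t^{D-2-\kappa}
\]
whenever $x\in\Lambda$, $t\in\mathbb N$ and $\btheta=\btheta'$ on $\Lambda(x,2t)$.
\end{assumption}

\begin{assumption}\label{asm:surrogate}
The surrogates satisfy $|G^{(\ell)}_i|\le b_0$ and
\[
\norm{G(\btheta)-G^{(\ell)}(\btheta)}\le\Delta_\ell\,(d+\norm{\btheta}^2)^{1/2}\,,\qquad \sum_{\ell\in\mathbb N}\Delta_\ell\le b_0\,.
\]
For each $\ell\in\mathbb N$ there is $k_\ell\ge1$ such that $G_i^{(\ell)}=\sum_{t\ge0}G^{(\ell)}_{i,t}$, where $G^{(\ell)}_{i,t}$ is a $C^2$ function of $\btheta_{\Lambda(i,t)}$ whose partial derivatives of orders $0,1,2$ are bounded by $k_\ell\mathrm e^{-t/k_\ell}$.
\end{assumption}

\begin{assumption}\label{asm:data}
One of the following holds.
\begin{itemize}
\item[(F)] $D=1$, and there is $b_1$ such that $\E\exp((|y_i|^2+a_i^2)/b_1)\le2$ for all $i$.
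\item[(P)] $D=2$, $\ba\sim N(\mathbf 0,\rho^2\eye)$ for some $\rho>0$, $\btheta^*\sim\pi_0$ given $\ba$, and $\by$ is $G(\btheta^*)$ plus independent standard Gaussian noise.
\end{itemize}
\end{assumption}

No constant is required to be small, and the $k_\ell$ may grow arbitrarily fast. The flowline case (F) includes all bounded data. For bounded $\ba$, it also includes observations generated with Gaussian noise from any fixed parameter by any bounded model. In the planar case (P), the moment bound of (F) holds automatically.

Throughout this section, $C$ depends only on $q,b_0,\kappa$ and $b_1$ or $\rho$. Subscripts indicate further dependence, and $C_L$ may depend on $k_1,\dots,k_L$. \emph{No constant or threshold depends on $m$.}

\begin{lemma}\label{lem:shell}
Let Assumption~\ref{asm:local} hold and let $\btheta=\btheta'$ outside $S\subset\Lambda$. For $s=1,2,4,\dots$,
\[
\sum_{i:\,s\le\dist(i,S)<2s}|G_i(\btheta)-G_i(\btheta')|^2\le
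\begin{cases}Cs^{-1-\kappa}&\text{if $D=1$ and $S$ is an interval,}\\ C(1+R/s)s^{-\kappa}&\text{if $D=2$ and $S$ or $\Lambda\setminus S$ is an $R$-tile.}\end{cases}
\]
\end{lemma}

\begin{proof}
For $s\le2$, use $|G_i|\le b_0$ and count sites. For $s\ge4$, cover the shell by sets $\Lambda(x,s/4)$ with centers in the shell. This takes at most $C$ sets in the first case and $C(1+R/s)$ in the second. Each $\Lambda(x,s/2)$ is disjoint from $S$, so Assumption~\ref{asm:local} applies.
\end{proof}

The next lemma bounds the effect of a change of level. It plays the role of the remainder estimate in \cite{AHPP}, but needs no bound on the density. Put $\Delta_\infty=0$ and $\mathcal Y=d+\norm{\by}^2+\norm{\ba}^2$. Under Assumption~\ref{asm:data}, $\E\mathcal Y\le Cd$.

\begin{lemma}\label{lem:level}
Let Assumptions~\ref{asm:local} and~\ref{asm:surrogate} hold and fix the data. Let $p$ be a law of $N\ge1$ particles, $\bar p$ the average of its one-particle marginals, and $H_\ell=N^{-1}\KL{p}{(\pi^{(\ell)})^{\otimes N}}$. For $\ell,\ell'\in\mathbb N\cup\{\infty\}$,
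\[
\Big|\log\frac{\pi^{(\ell)}}{\pi_0}\Big|\le C\mathcal Y\,,\qquad \bar p(\norm{\btheta}^2)\le C(H_\ell+\mathcal Y)\,,\qquad H_{\ell'}\le H_\ell+C(\Delta_\ell+\Delta_{\ell'})(H_\ell+\mathcal Y)\,.
\]
\end{lemma}

\begin{proof}
The first bound follows from $0\le U^{(\ell)}\le C\mathcal Y$. The second follows from the first and \eqref{eq:DV} with $\nu=\pi_0^{\otimes N}$ and $f=\frac14\sum_k\norm{\btheta^{[k]}-\ba}^2$. For the third, let $V=U^{(\ell')}-U^{(\ell)}$. Assumption~\ref{asm:surrogate} gives $|V|\le C(\Delta_\ell+\Delta_{\ell'})(\mathcal Y+\norm{\btheta}^2)$, and Jensen's inequality gives
\[
H_{\ell'}=H_\ell+\bar p(V)-\log\pi^{(\ell')}(\mathrm e^V)\le H_\ell+\bar p(V)-\pi^{(\ell')}(V)\,.
\]
Apply the second bound to $\bar p$ and to $\pi^{(\ell')}$.
\end{proof}

\subsection{Planar posteriors forget distant parameters}

Consider case (P), and put $\lambda=\rho/\sqrt{1+\rho^2}$. The $\theta_i^*$ are independent $N(0,1+\rho^2)$ variables. The variables $a_i/\lambda-\lambda\theta_i^*$ are standard normal and independent of $\btheta^*$. With $Y_i=(y_i,a_i/\lambda)$ and $X_i=(G_i(\btheta^*),\lambda\theta^*_i)$, we therefore have
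\begin{equation}\label{eq:channel}
Y_i=X_i+\eta_i\,,
\end{equation}
where the $\eta_i\in\R^{q+1}$ are independent standard Gaussian vectors, independent of $\btheta^*$. Let $P$ be the law of $(\btheta^*,Y)$. The posterior $\pi$ is the conditional law of $\btheta^*$ given $Y$.

For a site $i$ in the $R$-tile $B$, define
\[
\mathcal F^-_{i,R}=\sigma(Y_B)\,,\qquad\mathcal F^+_{i,R}=\sigma(Y,\btheta^*_{\Lambda\setminus B})\,.
\]
The first contains only nearby data. The second contains all data and the true parameters outside the tile. Let $\pi^\pm_{i,R}$ be the conditional laws of $\theta_i^*$ given these $\sigma$-fields.

\begin{proposition}\label{prop:forget}
Let Assumption~\ref{asm:local} and (P) hold. For every $\epsilon>0$ there is a power of two $R$ such that, for all $m\ge R$,
\[
\frac1d\sum_{i\in\Lambda}\E\,\dBL(\pi^+_{i,R},\pi^-_{i,R})\le\epsilon\,.
\]
\end{proposition}

\begin{proof}
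All tile sizes in this proof are powers of two not exceeding $m$. Put
\[
X^\pm_{i,R}=\E[X_i\mid\mathcal F^\pm_{i,R}]\,,\qquad e^\pm(R)=\frac1d\sum_i\E|X_i-X^\pm_{i,R}|^2\,.
\]
Then $0\le e^+\le e^-\le C$, the function $e^-$ is nonincreasing, and $e^+$ is nondecreasing. Steps 1--3 show that $e^-(R)-e^+(R)\to0$ uniformly in $m$.

\emph{Step 1: information across a boundary.} For an $R$-tile $B$ and $0<\gamma\le1$, modify \eqref{eq:channel} by giving $\eta_B$ the covariance $\gamma^{-1}\eye$. Define $e^\pm(R,\gamma)$ like $e^\pm(R)$, computing each term in the experiment modified on its own tile. Both are nonincreasing in $\gamma$, and $e^-(R,\gamma)\ge e^+(R,\gamma)$.

For a square-integrable vector $X$, the derivative in $\gamma$ of the mutual information $I(X;X+\gamma^{-1/2}\eta)$ is half the minimal mean squared error \cite{GSV}. Apply this to $X_B$, with and without conditioning on $Z_B=(Y_{\Lambda\setminus B},\btheta^*_{\Lambda\setminus B})$. Since $Y_B$ and $Z_B$ are independent given $X_B$,
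\[
\int_0^1\big(e^-(R,\gamma)-e^+(R,\gamma)\big)\dd\gamma=\frac2d\sum_BI(Y_B;Z_B)\,.
\]
Let $P'$ be the law obtained by replacing $G_i(\btheta)$ with $G_i'(\btheta)=G_i(\btheta\one_B)$ for $i\in B$ and with $G_i'(\btheta)=G_i(\btheta\one_{\Lambda\setminus B})$ otherwise. Under $P'$, the variables $Y_B$ and $Z_B$ are independent. By Lemma~\ref{lem:shell},
\[
I(Y_B;Z_B)\le\KL{P}{P'}=\tfrac12\E\norm{G(\btheta^*)-G'(\btheta^*)}^2\le CR\,.
\]
The integral is therefore at most $C/R$. Let $M\ge1$ and $r\ge4$ satisfy $Mr\le R$, and put $\gamma_0=1-M/R$. Restricting the integral to $[\gamma_0,1]$ and using monotonicity gives
\begin{equation}\label{eq:step1}
e^-(R)\le e^+(R,\gamma_0)+C/M\,.
\end{equation}

\emph{Step 2: a slight increase of the noise is harmless.} For $S\subset\Lambda$, let $\mathcal L_S(\eta_S)$ be the density of $N(0,\gamma_0^{-1}\eye)$ relative to $N(0,\eye)$. Each scalar factor has second moment $(1+(1-\gamma_0)^2/(2\gamma_0-1))^{1/2}$, and $\gamma_0\ge3/4$. Hence
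\begin{equation}\label{eq:LR}
\E\mathcal L_S^2\le\exp(CM^2|S|/R^2)\,.
\end{equation}
This is where the dimension enters: the bound is independent of $R$ when $S$ is an $R$-tile.

Fix $i\in B$ and put $F_i=|X_i-X^+_{i,R}|^2$. The estimator $X^+_{i,R}$ can also be used in the modified experiment. So the term of $i$ in $e^+(R,\gamma_0)$ is at most $\E[\mathcal L_BF_i]$.

Let $B'$ be the $r$-tile of $i$, and set
\[
B''=\{j:\dist(j,B')<r\}\,,\qquad X_i'=\E[X_i\mid Y_{B''},\btheta^*_{\Lambda\setminus B'}]\,,\qquad F_i'=|X_i-X_i'|^2\,.
\]
Since $F_i'$ depends only on $\btheta^*$ and $\eta_{B''}$, the bound \eqref{eq:LR} gives
\begin{equation}\label{eq:split}
\E[(\mathcal L_B-1)F_i]=\E[(\mathcal L_B-1)(F_i-F_i')]+\E[(\mathcal L_{B\cap B''}-1)F_i']\le\mathrm e^{CM^2}\norm{F_i-F_i'}_{L^2}+\frac{CMr}{R}\,.
\end{equation}
The eighth moments of $X_i$ are bounded. Interpolating $L^4$ between $L^1$ and $L^8$ gives
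\[
\norm{F_i-F_i'}_{L^2}\le C\big(\E|X^+_{i,R}-X^+_{i,r}|+\E|X^+_{i,r}-X_i'|\big)^{1/7}\,.
\]
By orthogonality, the site average of the first expectation is at most $(e^+(R)-e^+(r))^{1/2}$.

For the second, compare the two conditional laws of $\btheta^*$ that define $X^+_{i,r}$ and $X_i'$. Their expected KL divergence is
\[
I\big(\btheta^*_{B'};Y_{\Lambda\setminus B''}\mid Y_{B''},\btheta^*_{\Lambda\setminus B'}\big)\le\frac12\,\E\sum_{j\notin B''}|G_j(\btheta^*)-G_j(\btheta^*\one_{\Lambda\setminus B'})|^2\le Cr^{-\kappa}\,,
\]
by comparison with a Gaussian law that does not depend on $\btheta^*_{B'}$, and by Lemma~\ref{lem:shell}. The Cauchy--Schwarz inequality and the bound of the Hellinger distance by the KL divergence give $|\nu(f)-\nu'(f)|^2\le2\KL{\nu}{\nu'}(\nu+\nu')(|f|^2)$. Thus $\E|X^+_{i,r}-X_i'|\le Cr^{-\kappa/2}$. Averaging \eqref{eq:split} over $i$ and using \eqref{eq:step1}, we obtain
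\begin{equation}\label{eq:gap}
e^-(R)-e^+(R)\le\frac CM+C\mathrm e^{CM^2}\big(e^+(R)-e^+(r)+r^{-\kappa}\big)^{1/14}+\frac{CMr}R\,.
\end{equation}

\emph{Step 3: choice of scales.} Let $r_k=2^{2^k}$. For every $k$ with $r_{2k}\le m$, some $j\in[k,2k)$ satisfies $e^+(r_{j+1})-e^+(r_j)\le C/k$. Apply \eqref{eq:gap} with $(r,R)=(r_j,r_{j+1})$, taking first $M$ and then $k$ large. By monotonicity, at $R=r_{2k}$ the quantity
\begin{equation}\label{eq:means}
e^-(R)-e^+(R)=\frac1d\sum_i\E|X^+_{i,R}-X^-_{i,R}|^2
\end{equation}
is then as small as we wish, uniformly in $m\ge R$.

\emph{Step 4: from means to laws.} For a law $\nu$ on $\R$, let $p_\nu$ be the density of $z=\lambda\theta+\eta$, where $\theta\sim\nu$ and $\eta$ is an independent standard normal variable. Let $\nu^z\propto\mathrm e^{\lambda z\theta-\lambda^2\theta^2/2}\nu$ be the conditional law of $\theta$, with mean $m_\nu(z)$. Define
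\[
\Phi_1(\nu,\nu')=\int|m_\nu-m_{\nu'}|^2\,p_\nu\dd z\,,\qquad\Phi_2(\nu,\nu')=\int\dBL(\nu^z,\nu'^z)\,p_\nu\dd z\,.
\]
For weak convergence, $\Phi_1$ is lower semicontinuous by Fatou's lemma, and $\Phi_2$ is continuous by Scheff\'e's lemma and dominated convergence. Since $(\log p_\nu)'=\lambda m_\nu-z$, the equation $\Phi_1=0$ forces $p_\nu=p_{\nu'}$, hence $\nu=\nu'$ and $\Phi_2=0$. On the compact set of pairs with second moments at most $1/\epsilon$, it follows that $\Phi_2\le\epsilon+C_\epsilon\Phi_1$.

Let $\nu^\pm$ be the conditional laws of $\theta_i^*$ given the variables that generate $\mathcal F^\pm_{i,R}$, with $z=a_i/\lambda$ left out. Then $\pi^\pm_{i,R}=(\nu^\pm)^z$. Markov's inequality for the second moments of $\nu^\pm$ gives
\[
\E\,\dBL(\pi^+_{i,R},\pi^-_{i,R})=\E\Phi_2(\nu^+,\nu^-)\le C\epsilon+C_\epsilon\E\Phi_1(\nu^+,\nu^-)\le C\epsilon+C_\epsilon\lambda^{-2}\,\E|X^+_{i,R}-X^-_{i,R}|^2\,.
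\]
Average over $i$ and use \eqref{eq:means}.
\end{proof}

\subsection{The KL divergence per site controls the marginals}

Pinsker's inequality is informative only when the KL divergence is small. The next theorem allows a divergence that is a small multiple of $d$. It does not refer to any algorithm.

\begin{theorem}\label{thm:KL}
Let Assumptions~\ref{asm:local} and~\ref{asm:data} hold. For every $\epsilon>0$ there is $C_\epsilon$, independent of $d$, such that every random distribution $\mu$ satisfies
\[
\E\,\dav(\mu,\pi)\le\epsilon+C_\epsilon\,\frac{\E\,\KL{\mu}{\pi}}{d}\,.
\]
\end{theorem}

\begin{proof}
We condition on the random seed and assume that $H=\E\,\KL{\mu}{\pi}$ is finite. For bounded $m$, the claim follows from Pinsker's inequality. We may therefore assume that $m$ exceeds any threshold depending on $\epsilon$.

\emph{Case (F).} We use the classical principle that a bounded interaction across every cut excludes long-range order \cite{BLP}. For $1\le x<m$, let $\Lambda_-=\{i\le x\}$ and $\Lambda_+=\{i>x\}$. Replace $G_i(\btheta)$ with $G_i(\btheta\one_{\Lambda_\pm})$ for $i\in\Lambda_\pm$. The resulting posterior is a product across the cut. By Lemma~\ref{lem:shell} and the Cauchy--Schwarz inequality on each shell, the misfit changes by at most
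\[
J_x=C\sum_{s=1,2,4,\dots}s^{-(1+\kappa)/2}\Big(\sum_{i\in\Lambda(x,2s)}(1+|y_i|^2)\Big)^{1/2}\,,\qquad\E J_x\le C\,.
\]
Consequently,
\begin{equation}\label{eq:cut}
\mathrm e^{-6J_x}\,\pi_{\Lambda_-}\otimes\pi_{\Lambda_+}\le\pi\le\mathrm e^{6J_x}\,\pi_{\Lambda_-}\otimes\pi_{\Lambda_+}\,.
\end{equation}
The lower bound writes $\pi$ as a mixture of the product of its two marginals, with weight $\mathrm e^{-6J_x}$, and another coupling of them. For bounded functions $F_\pm$ of $\btheta_{\Lambda_\pm}$, this gives
\begin{equation}\label{eq:var}
\Var_\pi(F_-+F_+)\le(2-\mathrm e^{-6J_x})(\Var_\pi F_-+\Var_\pi F_+)\,.
\end{equation}

Let $R=2^k$ and take any functions $0\le f_i\le1$. For a complete $R$-tile $B$, put $F_B=R^{-1}\sum_{i\in B}(f_i(\theta_i)-\pi_i(f_i))$. Repeated bisection with \eqref{eq:var} gives
\[
\pi(F_B^2)\le V_B:=\frac1R\sum_{i\in B}\prod_x\Big(1-\frac12\mathrm e^{-6J_x}\Big)\,,
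\]
where $x$ runs over the $k$ cuts that bisect a dyadic interval containing $i$. The inequalities of H\"older and Markov give $\E V_B\le(1-\frac12\mathrm e^{-6A})^k+C/A$ for every $A>0$. So $\E V_B\to0$ as $k\to\infty$, uniformly in $B$ and $m$.

For $M\ge1$ and $|u|\le1$ we have $\mathrm e^{Mu}\le1+Mu+\mathrm e^Mu^2$. Thus \eqref{eq:DV} gives $M\mu(F_B)\le\KL{\mu_B}{\pi_B}+\mathrm e^MV_B$. Superadditivity of the KL divergence and the upper bound in \eqref{eq:cut} give
\[
\sum_B\KL{\mu_B}{\pi_B}\le\KL{\mu}{\otimes_B\pi_B}\le\KL{\mu}{\pi}+6\sum_{x\in R\mathbb N,\,x<m}J_x\,.
\]
Sum over the complete tiles, take the supremum over the $f_i$, and then take expectations:
\[
\E\,\dav(\mu,\pi)\le\frac{RH}{d}+\frac CM+\mathrm e^M\max_B\E V_B+\frac Rm\,.
\]
Choose $M$, then $k$, and then the threshold for $m$.

\emph{Case (P).} Take $R$ from Proposition~\ref{prop:forget} and drop it from the notation $\pi_i^\pm$, $\mathcal F_i^\pm$. If $\mathcal F_i^-\subset\mathcal F\subset\mathcal F_i^+$, then the law of $\theta_i^*$ given $\mathcal F$ is $\E[\pi_i^+\mid\mathcal F]$. Convexity yields
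\begin{equation}\label{eq:sandwich}
\E\,\dBL\big(P(\theta_i\in\cdot\mid\mathcal F),\pi_i^-\big)\le\E\,\dBL(\pi_i^+,\pi_i^-)\,.
\end{equation}

We compare with a model of finite range. Let $M\ge6$ and $t\ge R$ be integers with $r=Mt\le m$. Pick a site $x$ in each $t$-tile, and put $\tilde G_i(\btheta)=G_i(\btheta\one_{\Lambda(x,2t)})$ for $i$ in that tile. Then $\tilde G_i$ depends only on $\btheta_{\Lambda(i,3t)}$, and $\norm{G-\tilde G}^2\le Cd\,t^{-2-\kappa}$ by Assumption~\ref{asm:local}. Let $\tilde P$ be the joint law of $(\btheta,Y)$ with $\tilde G$ in place of $G$. We have $P(\mathrm dP/\mathrm d\tilde P)=\E\exp\norm{G(\btheta^*)-\tilde G(\btheta^*)}^2$. Applying \eqref{eq:DV} to $f=\log(\mathrm dP/\mathrm d\tilde P)$ shows that every law $Q$ of $(\btheta,Y)$ satisfies
\begin{equation}\label{eq:triangle}
\frac{r^2}d\,\KL{Q}{\tilde P}\le\frac{2r^2}d\,\KL{Q}{P}+CM^2t^{-\kappa}\,.
\end{equation}

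For an $r$-tile $B$, let $B^\circ=\{i\in B:\Lambda(i,3t)\subset B\}$ be its core, and let $S$ be the complement of the union of the cores. Let $\Lambda'$ be the set of sites whose $R$-tile lies in a core. Then $|\Lambda\setminus\Lambda'|\le Cd/M$. Define
\[
\mathcal R(Q)=\frac1d\sum_{i\in\Lambda'}\E_Q\,\dBL\big(Q(\theta_i\in\cdot\mid Y,\btheta_S),\pi_i^-\big)\,,
\]
where $\pi_i^-$ is regarded as a fixed function of $Y$. We claim that
\begin{equation}\label{eq:claim}
|\mathcal R(Q)-\mathcal R(\tilde P)|\le C\Big(\frac{r^2}d\,\KL{Q}{\tilde P}\Big)^{1/2}\,.
\end{equation}

No $\tilde G_i$ depends on two cores. So under $\tilde P$, the $\btheta_{B^\circ}$ are independent given $(Y,\btheta_S)$. The chain rule and superadditivity give
\[
\sum_B\E_Q\,\KL{Q(\btheta_{B^\circ}\in\cdot\mid Y,\btheta_S)}{\tilde P(\btheta_{B^\circ}\in\cdot\mid Y,\btheta_S)}\le\KL{Q}{\tilde P}\,.
\]
By the inequalities of Pinsker and Cauchy--Schwarz, $\mathcal R(Q)$ differs from $(r^2/d)\sum_BQ(F_B)$ by at most the right side of \eqref{eq:claim}, where now
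\[
F_B=r^{-2}\sum_{i\in B\cap\Lambda'}\dBL\big(\tilde P(\theta_i\in\cdot\mid Y,\btheta_S),\pi_i^-\big)\in[0,1]\,.
\]
Under $\tilde P$, the variable $F_B$ depends only on the independent pairs $(\theta_j,\eta_j)$ within distance $3t$ of $B$. Since $r\ge6t$, the $F_B$ are independent within each of the four parity classes of tiles. Hoeffding's lemma and \eqref{eq:DV}, applied to each class, give
\[
\Big|\sum_B\big(Q(F_B)-\tilde P(F_B)\big)\Big|\le C\Big(\frac d{r^2}\,\KL{Q}{\tilde P}\Big)^{1/2}\,.
\]
This proves \eqref{eq:claim}.

For $i\in\Lambda'$, the $\sigma$-field $\sigma(Y,\btheta^*_S)$ lies between $\mathcal F^-_i$ and $\mathcal F^+_i$. So \eqref{eq:sandwich} gives $\mathcal R(P)\le\epsilon$. With $\mathcal F=\sigma(Y)$, it gives $d^{-1}\sum_i\E\,\dBL(\pi_i,\pi_i^-)\le\epsilon$. Finally, let $Q$ draw $Y$ from $P$ and then $\btheta$ from $\mu$. Then $\KL{Q}{P}=H$, and $d^{-1}\sum_{i\in\Lambda'}\E\,\dBL(\mu_i,\pi_i^-)\le\mathcal R(Q)$ by convexity. Using \eqref{eq:triangle} and \eqref{eq:claim} for both $Q$ and $P$, we find
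\[
\E\,\dav(\mu,\pi)\le2\epsilon+\frac CM+C\Big(\frac{r^2H}d+M^2t^{-\kappa}\Big)^{1/2}\,.
\]
Choose $M$ and then $t$, use $\sqrt u\le\epsilon+u/\epsilon$, and rename $\epsilon$.
\end{proof}

\begin{remark}
In the plane, Theorem~\ref{thm:KL} fails for general bounded data. Let $G_i$ list the products $\operatorname{sgn}\theta_i\operatorname{sgn}\theta_j$ over the right and upper neighbors $j$ of $i$, with the entry $0$ for a missing neighbor. Take $\ba=\mathbf 0$, and let all observations equal a large constant. Under $\pi$, the signs then follow the low-temperature Ising model. Conditioning on a nonnegative magnetization costs at most $\log2$ in KL divergence, but changes the marginals by an amount that does not vanish as $m\to\infty$.
\end{remark}

\subsection{The Stein discrepancy per site controls the marginals}

Fix $L$ and put $c_L=1/(4\max_{\ell\le L}k_\ell)$. For $\ell\le L$, insert the partial sums of $\sum_tG^{(\ell)}_{i,t}$ into the misfit and telescope. This gives $U^{(\ell)}=\frac12\norm{\by}^2+\sum_{i,t}U_{i,t}$, where $U_{i,t}$ depends only on $\btheta_{\Lambda(i,t)}$. Its partial derivatives of orders $0,1,2$ are bounded by $C_L(1+|y_i|)\mathrm e^{-4c_Lt}$. Hence
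\begin{equation}\label{eq:alpha}
|\partial_jU^{(\ell)}|\le C_L\alpha_j\,,\quad|\partial_j\partial_kU^{(\ell)}|\le C_L\alpha_j\mathrm e^{-c_L|j-k|}\,,\quad\text{where}\quad\alpha_j=\sum_i\mathrm e^{-c_L|i-j|}(1+|y_i|+|a_i|)\,.
\end{equation}
By Assumption~\ref{asm:data} and the triangle inequality, the sub-Gaussian norms of the $\alpha_j$ are at most $C_L$.

\begin{proposition}\label{prop:stein}
Let Assumptions~\ref{asm:local}--\ref{asm:data} hold and fix $\epsilon,h,A>0$. If $L$ and then $w$ are sufficiently large, there is $C_*$ such that every random distribution with $\E\,\mu(\norm{\btheta}^2)\le Ad$ satisfies
\[
\E\,\dav(\mu,\pi)\le\epsilon+C_*\Big(\frac{\E\,\mathbb D_L(\mu)^2}d\Big)^{1/2}\,.
\]
The thresholds and $C_*$ are independent of $d$.
\end{proposition}

\begin{proof}
The measure $\mu$ may be discrete, so we compare it with a version that is resampled on tiles. We work on level $L$ and write $\mathcal S_j=\mathcal S_j^{(L)}$.

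\emph{Step 1: the resampled distribution is accurate.} Let $s\ge R$ be integers. For an $R$-tile $B$, let $U_B$ be the sum of the $U_{i,t}$ with $t\le s$ and $\Lambda(i,t)\cap B\neq\emptyset$. Define
\[
\nu_B(\,\cdot\mid\btheta)\propto\mathrm e^{-U_B(\,\cdot\,,\,\btheta_{\Lambda\setminus B})}\,(\pi_0)_B\,,\qquad\nu=\int\bigotimes_B\nu_B(\,\cdot\mid\btheta)\dd\mu(\btheta)\,.
\]
Call $(i,t)$ interior if $t\le R$ and $\Lambda(i,t)$ lies in one tile, and let $U^{\mathrm{in}}$ be the sum of the interior terms. Both $\pi^{(L)}$ and every product in the integral are proportional to $\pi_0\exp(-U^{\mathrm{in}}-V)$, for some function $V$ with
\[
|V|\le\Sigma:=C_L\sum_{(i,t)\text{ not interior}}(2t+1)^D(1+|y_i|)\,\mathrm e^{-4c_Lt}\,.
\]
The tiles are separated by at most $Dm/R$ grid hyperplanes, so $\E\Sigma\le C_Ld/R$. Moreover, $\nu\le\mathrm e^{4\Sigma}\pi^{(L)}$. Lemma~\ref{lem:level} with $N=1$ gives
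\[
\E\,\KL{\nu}{\pi}\le(C\Delta_L+C_L/R)\,d\,.
\]
By Theorem~\ref{thm:KL}, we can fix $L$ and then $R$ so that $\E\,\dav(\nu,\pi)\le\epsilon$ for every $\mu$ and every $s\ge R$.

\emph{Step 2: a Stein equation on a tile.} Fix $M$ so that, for each tile, the event $\mathcal E_B=\{\max_{j\in B}\alpha_j\le M\}$ has probability at least $1-\epsilon$. We work on this event. Constants $C'$ may depend on $\epsilon,L,R,M$, but not on $s$.

Let $i\in B$. At the cost of an error $\epsilon$ in $\dBL$, we may restrict to mollified test functions $f$ with $\norm{f}_{C^2}\le C'$. Let $\bar f(\btheta)$ be the mean of $f(\theta_i)$ under $\nu_B(\,\cdot\mid\btheta)$, so that $\mu_i(f)-\nu_i(f)=\mu(f-\bar f)$. The function $F=\mathrm e^{-U_B}(f-\bar f)$ has mean zero under $(\pi_0)_B$ for every $\btheta_{\Lambda\setminus B}$. With a standard Gaussian vector $\bz\in\R^B$, put
\[
\bg(\btheta)=-\mathrm e^{U_B(\btheta)}\int_0^1\E_\bz\Big[\bz\,F\big(\ba_B+u(\btheta_B-\ba_B)+\sqrt{1-u^2}\,\bz,\ \btheta_{\Lambda\setminus B}\big)\Big]\frac{\mathrm du}{\sqrt{1-u^2}}\,.
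\]
By Mehler's formula, $\mathrm e^{-U_B}\bg=-\int_0^\infty\nabla_B\mathcal P_tF\dd t$, where $\mathcal P_t$ is the Ornstein--Uhlenbeck semigroup of $(\pi_0)_B$. This is the gradient of the solution of the Gaussian Poisson equation with right side $F$. Therefore
\[
\sum_{j\in B}\big(\partial_jg_j-(\theta_j-a_j+\partial_jU_B)\,g_j\big)=f-\bar f\,.
\]
On $\mathcal E_B$, the partial derivatives of orders $0,1,2$ of $U_B$ are bounded by $C'$. The same then holds for $\bar f$, $F$ and $\bg$. For $j\in B$ we also have $|\partial_jU^{(L)}-\partial_jU_B|\le C'\mathrm e^{-c_Ls}$. We can thus fix $s$ so that
\begin{equation}\label{eq:steineq}
\Big|f-\bar f-\sum_{j\in B}\mathcal S_jg_j\Big|\le\epsilon\,.
\end{equation}
The field $\bg$ depends only on sites within distance $2s$ of $B$. If $w\ge2s+R$, then $g_j$ is a function of $\btheta_{\Lambda(j,w)}$.

\emph{Step 3: approximation in $\mathcal H_j$.} On a Euclidean space of dimension at most $(2w+1)^D$, consider the norm $\sup_x(|g(x)|+|\nabla g(x)|)/(1+|x|)$. A set that is bounded in $C^2$ is precompact in this norm by the Arzel\`a--Ascoli theorem, and lies in the closure of $C_c^\infty$. The space $\mathcal H_j$ contains all functions with Fourier transform in $C_c^\infty$, and these are dense in the Schwartz space. A finite net therefore gives, for each $\eta>0$, a constant $C''$ with the following property. Every $g_j$ above is within $\eta$, in this norm, of some $\varphi_j$ with $\norm{\varphi_j}_{\mathcal H_j}\le C''$.

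On $\mathcal E_B$, the bound \eqref{eq:alpha} gives $|\mathcal S_j(g_j-\varphi_j)|\le C'\eta(1+\norm{\btheta_{\Lambda(j,w)}}^2)$. By \eqref{eq:rep} and \eqref{eq:steineq},
\[
\dBL(\mu_i,\nu_i)\le2\epsilon+\sum_{j\in B}\Big(C''\norm{v_j^{(L)}[\mu]}_{\mathcal H_j}+C'\eta\,\mu\big(1+\norm{\btheta_{\Lambda(j,w)}}^2\big)\Big)\,.
\]
Average over $i$, take expectations, and add the bound from Step 1:
\[
\E\,\dav(\mu,\pi)\le4\epsilon+C'\eta\,(2w+1)^D(1+A)+C''R^D\big(\E\,\mathbb D_L(\mu)^2/d\big)^{1/2}\,.
\]
Choose $\eta$ small and rename $\epsilon$.
\end{proof}

\subsection{Cost bound for MLSVGD}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:local}--\ref{asm:data} hold and fix $\epsilon,h>0$. Choose $L$, $w$, $T$, $N$ and $\tau_L$ sufficiently large, in this order, and put $\delta=T/\tau_L$. Then, for any $\tau_1,\dots,\tau_{L-1}\in\{0,\dots,\tau_L\}$, the iterates of Section~\ref{sec:algo} satisfy
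\begin{equation}\label{eq:main}
\frac1{\tau_L}\sum_{\tau=1}^{\tau_L}\E\,\Wav(\hat\mu_\tau,\pi)\le\epsilon\,.
\end{equation}
Each threshold depends only on $\epsilon$, $h$, $q$, the constants in the assumptions, and the earlier choices. In particular, the number of gradient evaluations, which is at most $LN\tau_L$, is bounded independently of $d$.
\end{theorem}

\begin{proof}
\emph{Step 1: continuous time.} Let the same initial particles solve $\dot\btheta^{[k]}=v^{(\ell)}[\mu_t](\btheta^{[k]})$, where $\mu_t$ is their empirical measure and level $\ell$ is used for a time $\delta\tau_\ell\le T$. For fixed data, the vector field is $C^1$ with linear growth, so it generates a flow of diffeomorphisms. Let $p_t$ be the joint density of the particles given the data.

We compute as in \cite{BBG}. The divergence of the vector field has a part from the evaluation point $\btheta^{[k]}$ and a part from the dependence of $\mu_t$ on $\btheta^{[k]}$. Liouville's formula and \eqref{eq:rep} give, along trajectories,
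\[
\frac{\mathrm d}{\mathrm dt}\log\frac{p_t}{(\pi^{(\ell)})^{\otimes N}}=-N\,\mathbb D_\ell(\mu_t)^2+\frac1N\sum_{k=1}^N\sum_{j\in\Lambda}\Big(h^{-2}-\partial_j^2\log\pi^{(\ell)}(\btheta^{[k]})\Big)\,.
\]
By \eqref{eq:alpha}, the last term is at most $C_{L,h}\sum_j\alpha_j$. Let $\ell(t)$ be the current level, let $H(t)=N^{-1}\KL{p_t}{(\pi^{(\ell(t))})^{\otimes N}}$, and consider
\[
\E\Big[H(t)+\mathcal Y+\int_0^t\mathbb D_{\ell(u)}(\mu_u)^2\dd u\Big]\,.
\]
Within a level, this quantity grows at a rate of at most $C_{L,h}d/N$. By Lemma~\ref{lem:level}, it starts below $Cd$, and a change of level multiplies it by at most $1+C(\Delta_\ell+\Delta_{\ell+1})$. Since $\sum_\ell\Delta_\ell\le b_0$, it stays below $Cd$ if $N\ge C_{L,h}LT$. Using Lemma~\ref{lem:level} once more, we get
\begin{equation}\label{eq:diss}
\E\,\mu_t(\norm{\btheta}^2)\le Ad\,,\qquad\E\,\pi(\norm{\btheta}^2)\le Ad\,,\qquad\frac1T\int_{\ell(t)=L}\E\,\mathbb D_L(\mu_t)^2\dd t\le\frac{Ad}T\,,
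\end{equation}
with $A$ independent of $L,w,T$ and $N$.

Take $M=\max(1,8A/\epsilon)$ in \eqref{eq:W}. Choose $L$ and $w$ by Proposition~\ref{prop:stein} with the tolerance $\epsilon/(16M)$. By \eqref{eq:diss} and Jensen's inequality,
\begin{equation}\label{eq:cont}
\frac1T\int_{\ell(t)=L}\E\,\Wav(\mu_t,\pi)\dd t\le\frac\epsilon4+\frac\epsilon8+2MC_*\sqrt{A/T}\le\frac\epsilon2
\end{equation}
when $T$ and then $N$ are large.

\emph{Step 2: discrete time.} The Lipschitz constant of the vector field need not be bounded uniformly in $d$, so we estimate the error on average over sites. The constants $C',c'$ may now depend on $L,w,h,T,N$, but not on $\delta$. Put
\[
\xi_j=\alpha_j+\max_k|\theta^{[k]}_j(0)|\,,\qquad\bar\xi_i=\sum_j\mathrm e^{-c_L|i-j|}\xi_j\,.
\]
Their sub-Gaussian norms are at most $C'$. By \eqref{eq:alpha}, the $j$th velocity component is bounded by $\max_k|\theta^{[k]}_j|+C'\alpha_j$. Gronwall's inequality shows that the $j$th coordinates and velocity components of all particles stay below $C'\xi_j$, both for the flow and for \eqref{eq:update}.

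Consider two configurations that obey these bounds and whose $i$th coordinates differ by at most $e_i$. The kernels have bounded derivatives and windows of radius $w$. So by \eqref{eq:alpha}, the $j$th velocity components differ by at most $C'\xi_j\sum_i\mathrm e^{-c_L|i-j|}e_i$.

Let $e_i(t)$ be the largest difference in coordinate $i$ between the flow and the piecewise linear interpolation of \eqref{eq:update}. Summing over $j$ gives
\[
\sum_je_j(t)\le C'\int_0^t\sum_i\bar\xi_i\big(e_i(u)+\delta\xi_i\big)\dd u\,.
\]
For $M'\ge1$ we have $\bar\xi_ie_i\le M'e_i+C'\bar\xi_i^2\one_{\{\bar\xi_i>M'\}}$. Taking expectations and using Gronwall's inequality again,
\[
\sup_t\frac1d\,\E\sum_je_j(t)\le C'\mathrm e^{C'M'}\big(\mathrm e^{-c'M'^2}+\delta\big)\,.
\]
Up to a further term $C'\delta$, this bounds $\E\,\Wav(\hat\mu_\tau,\mu_t)$ for every $t$ in the $\tau$th step on level $L$. Choose $M'$ large and then $\delta$ small, so that the total is at most $\epsilon/2$. Together with \eqref{eq:cont}, this proves \eqref{eq:main}.
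\end{proof}

The bound \eqref{eq:main} applies to a uniformly chosen iterate on the finest level. By convexity, it also applies to the measure that pools all these iterates. The level $L$ is independent of $d$, although the total error $\norm{G-G^{(L)}}$ may grow like $\sqrt d$.

\section{Application: Ice sheet modeling with Glen's flow law}\label{sec:ice}

We now verify Assumptions~\ref{asm:local} and~\ref{asm:surrogate} for the inference of the basal sliding coefficient. The case $D=1$ is a flowline model, and $D=2$ is the full three-dimensional Stokes model.

\subsection{Nonlinear Stokes forward model and problem setup}\label{sec:model}

The ice occupies $\Omega=\{(x,z):x\in(0,m)^D,\ z_b(x)<z<z_s(x)\}$. Let $\Omega_i$ be the column above the unit cell $i\in\Lambda$, and let $\Gamma_i$ be its part of the bed $\Gamma_b$. Fix a flow exponent $n>1$, put $p=1+1/n$, and write $\norm{\bu}_i=\norm{\bu}_{W^{1,p}(\Omega_i)}$. In suitable units, Glen's law relates the deviatoric stress to the strain rate $\strain(\bu)=\frac12(\nabla\bu+\nabla\bu^\top)$ by $\btau=|\strain|^{p-2}\strain$. The velocity $\bu_\btheta$ minimizes
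\[
\mathcal J_\btheta(\bu)=\int_\Omega\Big(\frac1p|\strain(\bu)|^p-\boldsymbol f\cdot\bu\Big)+\frac12\int_{\Gamma_b}\bu\cdot\mathbf A_\btheta\bu\,,\qquad\mathbf A_\btheta=(\zeta+\mathrm e^{\beta_\btheta})(\eye-\bn\bn^\top)+\omega\,\bn\bn^\top\,,
\]
over the divergence-free $\bu\in W^{1,p}(\Omega)$ with trace in $L^2(\Gamma_b)$. Here $\boldsymbol f$ is the constant gravitational force, $\bn$ is the unit normal, and $\zeta,\omega>0$. The top and the sides are free of traction. The log sliding coefficient and the observations are
\[
\beta_\btheta(x)=\bar\beta(x)+\sum_j\theta_j\phi_j(x)\,,\qquad G_i(\btheta)=\mathcal O_i\bu_\btheta\,.
\]

\begin{assumption}\label{asm:ice}
There is $k_0\in\mathbb N$ such that the following hold.
\begin{itemize}
\item[(i)] The first and second derivatives of $z_b$ and $z_s$ are bounded by $k_0$, and $1/k_0\le z_s-z_b\le k_0$.
\item[(ii)] The functions $\bar\beta,\phi_j$ and their gradients are bounded by $k_0$, and $\phi_j$ vanishes on the cells $i$ with $|i-j|>k_0$.
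\item[(iii)] The $\mathcal O_i$ are linear maps into $\R^q$ with $|\mathcal O_i\bu|\le k_0\norm{\bu}_i$.
\end{itemize}
\end{assumption}

For example, $\mathcal O_i$ may average the surface velocity over a sensor footprint, and it may be zero where there is no sensor. The equations are those of \cite{AHPP}, including the penalty $\omega$ for flow through the bed, except for the friction floor $\zeta$. In addition, the thickness is bounded below, and averaged observations replace point values. Constants in this section may depend on $n,q,k_0,\zeta,\omega$ and $\boldsymbol f$, but not on $m$ or $\btheta$.

The columns are John domains with uniform constants and diameters. Two results therefore hold on them uniformly, for each exponent in $(1,\infty)$ \cite{ADM,DRS}. The first is Korn's inequality modulo rigid motions. The second is the existence of a bounded right inverse of the divergence, from mean-zero functions in $L^p$ to $W_0^{1,p}$.

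A nonzero rigid motion cannot vanish on a piece of a graph. By compactness of the family of bed patches, its norm is controlled uniformly by its trace on $\Gamma_i$. With the trace inequality, this gives
\begin{equation}\label{eq:korn}
\norm{\bu}_i\le C\big(\norm{\strain(\bu)}_{L^p(\Omega_i)}+\norm{\bu}_{L^2(\Gamma_i)}\big)\,,
\end{equation}
and the same with $p$ replaced by $2$. So $\mathcal J_\btheta$ is coercive and strictly convex, and $\bu_\btheta$ is well defined.

Next, every $\varphi\in L^p(\Omega_i)$ is the divergence of a field $\mathcal B_i\varphi$ that vanishes on the bed and on the sides of the column, with $\norm{\mathcal B_i\varphi}_i\le C\norm{\varphi}_{L^p}$. Indeed, the mean of $\varphi$ is removed by a multiple of the vertical field $\chi_0(x)(z-z_b(x))\boldsymbol e_z$, where $\chi_0\ge0$ is a bump function in the cell. For an admissible $\bv$ and a Lipschitz function $\chi(x)$, the field
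\begin{equation}\label{eq:cutoff}
\bv^\chi=\chi\bv-\sum_i\mathcal B_i(\bv\cdot\nabla\chi)
\end{equation}
is therefore admissible and equals $\chi\bv$ on the bed.

\subsection{Locality of Glen's law}

The viscosity is infinite where the strain rate vanishes, so the usual argument for exponential decay of perturbations does not apply. An energy argument of Saint-Venant type \cite{Toupin} gives algebraic decay, which suffices for every $n$.

\begin{proposition}\label{prop:glen}
Under Assumption~\ref{asm:ice}, the map $G$ satisfies Assumption~\ref{asm:local} with $\kappa=4/(n-1)$ and with $b_0$ independent of $m$.
\end{proposition}

\begin{proof}
\emph{Step 1: a bound on each column.} Let $\bu=\bu_\btheta$ and $E_i=\int_{\Omega_i}|\strain(\bu)|^p+\int_{\Gamma_i}\bu\cdot\mathbf A_\btheta\bu$. By \eqref{eq:korn}, $\norm{\bu}_i\le C(E_i^{1/p}+1)$. The exponent conjugate to $p$ is $n+1$, and $\norm{\btau}_{L^{n+1}(\Omega_i)}\le E_i^{1/(n+1)}$. Test the Euler--Lagrange equation with $\bu^\chi$ from \eqref{eq:cutoff}, where $\chi=\mathrm e^{-\eta|x-x_0|}$ and $\eta\le1$. With $\chi_i=\max_{\Omega_i}\chi$,
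\[
\sum_i\chi_iE_i\le C\sum_i\chi_i\big(\eta E_i^{1/(n+1)}+1\big)\norm{\bu}_i\le C\sum_i\chi_i\big(\eta E_i+E_i^{1/p}+1\big)\,.
\]
Fix $\eta$ small and absorb the terms with $E_i$ by Young's inequality. Since $\sum_i\chi_i\le C$ and $x_0$ is arbitrary,
\begin{equation}\label{eq:uloc}
E_i+\norm{\bu_\btheta}_i\le C\qquad\text{for all $i$ and $\btheta$.}
\end{equation}
In particular, the $G_i$ are bounded. This also proves the decay estimate for $t\le2k_0$.

\emph{Step 2: decay.} Let $t>2k_0$ and let $\btheta=\btheta'$ on $\Lambda(x,2t)$. Put $\bv=\bu_\btheta-\bu_{\btheta'}$, and let $\btau,\btau'$ be the two stresses. On the columns $i\in\Lambda(x,2t-k_0)$ we have $\mathbf A_\btheta=\mathbf A_{\btheta'}$. For these columns define
\[
e_i=\int_{\Omega_i}(\btau-\btau'):\strain(\bv)+\int_{\Gamma_i}\bv\cdot\mathbf A_\btheta\bv\,.
\]
Since $1<p<2$, the first integrand is bounded below by a multiple of $(|\strain(\bu_\btheta)|+|\strain(\bu_{\btheta'})|)^{p-2}|\strain(\bv)|^2$. It is also bounded below by a multiple of $|\btau-\btau'|^{n+1}$. H\"older's inequality, \eqref{eq:korn} and \eqref{eq:uloc} give
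\[
\norm{\bv}_i\le Ce_i^{1/2}\,,\qquad\norm{\btau-\btau'}_{L^{n+1}(\Omega_i)}\le Ce_i^{1/(n+1)}\,,\qquad e_i\le C\,.
\]

For $t\le s<2t-k_0$, choose $0\le\chi\le1$ with $|\nabla\chi|\le C$, equal to one on the columns of $\Lambda(x,s)$ and to zero outside those of $\Lambda(x,s+1)$. Test the difference of the two equations with $\bv^\chi$. This gives
\[
\sum_{i\in\Lambda(x,s)}e_i\le C\sum_{|i-x|=s+1}e_i^{\gamma}\,,\qquad\gamma=\frac12+\frac1{n+1}<1\,.
\]
Put $F(s)=t^{1-D}\sum_{i\in\Lambda(x,s)}e_i$. The shell has at most $Ct^{D-1}$ sites, so H\"older's inequality yields
\[
F(s)\le C\big(F(s+1)-F(s)\big)^\gamma\le C\,.
\]
We may assume that $F(t)>0$. With $b=1/\gamma-1=(n-1)/(n+3)$, we have $F(s+1)\ge F(s)(1+cF(s)^b)$ for some $c>0$. Since $F(s)\le C$, it follows that $F(s)^{-b}-F(s+1)^{-b}\ge c'>0$. Summing over at least $t/2$ values of $s$ gives $F(t)\le Ct^{-1/b}$. Hence
\[
\sum_{i\in\Lambda(x,t)}|G_i(\btheta)-G_i(\btheta')|^2\le Ct^{D-1}F(t)\le Ct^{D-2-4/(n-1)}\,.\qedhere
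\]
\end{proof}

\subsection{A finite element hierarchy}

In the terrain-following coordinates $(x,(z-z_b)/(z_s-z_b))$, the domain is the box $(0,m)^D\times(0,1)$. Let $\mathcal V$ be the space of continuous, piecewise multilinear velocity fields on a uniform grid of this box that refines the unit cells. For parameters $A,k\ge1$ and $\sigma>0$, put
\[
\Phi(e)=\tfrac1p(\sigma^2+|e|^2)^{p/2}+\sigma|e|^2\,,\qquad\vartheta_j=\psi(\theta_j)\,.
\]
Here $\psi:\R\to[-2A,2A]$ is smooth, has bounded derivatives, and is the identity on $[-A,A]$. Let $\bu^{\mathrm{FE}}$ minimize
\[
\mathcal J^{\mathrm{FE}}(\bv)=\int_\Omega\Big(\Phi(\strain(\bv))+k\,\Phi(\nabla\cdot\bv)-\boldsymbol f\cdot\bv\Big)+\frac12\int_{\Gamma_b}\bv\cdot\mathbf A_\bvartheta\bv
\]
over $\mathcal V$. The surrogate is $G_i^{(\ell)}(\btheta)=\Psi(\mathcal O_i\bu^{\mathrm{FE}})$. The map $\Psi$ is fixed, smooth and compactly supported, and it is the identity on a ball that contains all values of the $G_i$. A level is thus specified by $A$, $k$, $\sigma$ and the mesh width.

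\begin{proposition}\label{prop:fem}
Under Assumption~\ref{asm:ice}, the parameters of each level $\ell$ can be chosen independently of $m$ so that Assumption~\ref{asm:surrogate} holds with $\Delta_\ell=2^{-\ell}$ and with $b_0,k_\ell$ independent of $m$.
\end{proposition}

\begin{proof}
\emph{Step 1: smoothness and decay.} Fix the parameters, on which the constants in this step may depend. Regard $\mathcal J^{\mathrm{FE}}$ as a function of the nodal values $\mathbf u$ and of $\bvartheta\in[-2A,2A]^\Lambda$. Its Hessian $\mathbf H$ in $\mathbf u$ couples only neighboring nodes. The Hessian of $\Phi$ is bounded and at least $2\sigma$. By \eqref{eq:korn} with exponent $2$, the spectrum of $\mathbf H$ lies in a fixed interval $[c,C]$ with $c>0$.

The series $\mathbf H^{-1}=C^{-1}\sum_{r\ge0}(\eye-\mathbf H/C)^r$ shows that the entries of $\mathbf H^{-1}$ decay exponentially in the distance between the nodes; compare \cite{DMS}. The same holds for the Hessian averaged along the segment from $\mathbf 0$ to the minimizer. That matrix maps the minimizer to the load vector, whose entries are bounded. So the nodal values of $\bu^{\mathrm{FE}}$ are bounded.

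Differentiate the optimality condition with respect to $\vartheta_{j_1},\dots,\vartheta_{j_r}$. Each entry of $\mathbf H\,\partial_{j_1}\cdots\partial_{j_r}\mathbf u$ is a sum of boundedly many products of a bounded coefficient and of lower-order derivatives of $\mathbf u$ at neighboring nodes. Each $\partial_{j_s}$ falls either on one of those derivatives or on the friction coefficient, and in the latter case the term vanishes away from $j_s$. Induction on $r$ and the decay of $\mathbf H^{-1}$ give
\begin{equation}\label{eq:femdecay}
\big|\partial_{\vartheta_{j_1}}\cdots\partial_{\vartheta_{j_r}}\Psi(\mathcal O_i\bu^{\mathrm{FE}})\big|\le C\exp\big(-c\max_s|i-j_s|\big)\,,\qquad1\le r\le3\,.
\end{equation}
Put $G^{(\ell)}_{i,0}(\btheta)=G_i^{(\ell)}(\btheta\one_{\{i\}})$ and $G^{(\ell)}_{i,t}(\btheta)=G_i^{(\ell)}(\btheta\one_{\Lambda(i,t)})-G_i^{(\ell)}(\btheta\one_{\Lambda(i,t-1)})$ for $t\ge1$. A derivative that involves a site at distance $t$ from $i$ is bounded directly by \eqref{eq:femdecay}. For the other derivatives of order at most two, use the mean value theorem in the at most $Ct$ bounded variables $\vartheta_j$ with $|i-j|=t$. This gives the required decomposition.

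\emph{Step 2: an upper bound for the discrete energy.} Fix $A$ and $k$. Write $\bu=\bu_\bvartheta$, $\mathcal J=\mathcal J_\bvartheta$ and $\mathcal J_k(\bv)=\mathcal J(\bv)+\frac kp\int_\Omega|\nabla\cdot\bv|^p$. We show that
\begin{equation}\label{eq:upper}
\mathcal J^{\mathrm{FE}}(\bu^{\mathrm{FE}})\le\mathcal J(\bu)+d/k
\end{equation}
once the mesh width and $\sigma$ are small, uniformly in $m$ and $\bvartheta$.

In terrain-following coordinates, $\mathcal J_k$ is convex and has bounded Lipschitz coefficients. For small $\eta>0$ and $\xi\in[-1,1]^D$, the horizontal contraction
\[
\mathcal T(x)=(1-2\eta/m)x+\eta(\one+\xi)
\]
maps the box into itself. It is within $C\eta$ of the identity in $C^1$. Thus
\[
|\strain(\bu\circ\mathcal T)|\le(|\strain(\bu)|+C\eta|\nabla\bu|)\circ\mathcal T\,,\qquad|\nabla\cdot(\bu\circ\mathcal T)|\le C\eta\,|\nabla\bu|\circ\mathcal T\,,
\]
and $\norm{\bu\circ\mathcal T-\bu}_{L^1}\le C\eta\norm{\nabla\bu}_{L^1}$. A change of variables and \eqref{eq:uloc} give $\mathcal J_k(\bu\circ\mathcal T)\le\mathcal J(\bu)+C_{A,k}\eta d$. By convexity, the same bound holds after averaging over $\xi$ with a smooth bump function.

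Now smooth in the vertical variable in the same way, with a parameter $\eta'\le\eta$. The volume terms obey the same estimate. The field is already smooth horizontally, so its trace on the bed changes by at most $C_\eta(\eta')^{1-1/p}$ in the maximum norm, by \eqref{eq:uloc} and H\"older's inequality. Choosing $\eta$ and then $\eta'$, we obtain a field $\bv$ with $\mathcal J_k(\bv)\le\mathcal J(\bu)+d/(2k)$. Its $C^2$ norm in these coordinates is bounded independently of $m$ and $\bvartheta$. Its nodal interpolants converge uniformly in $W^{1,\infty}$ as the mesh is refined, and $\Phi\to\frac1p|\cdot|^p$ locally uniformly as $\sigma\to0$. This proves \eqref{eq:upper}.

\emph{Step 3: accuracy.} Constants in this step do not depend on the level. We have $\mathcal J_k\le\mathcal J^{\mathrm{FE}}$ and $\mathcal J(\bu)\le0$. So \eqref{eq:upper} and \eqref{eq:korn} give
\[
\sum_i\norm{\bu^{\mathrm{FE}}}_i^p+k\int_\Omega|\nabla\cdot\bu^{\mathrm{FE}}|^p\le Cd\,.
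\]
The field $\tilde\bu=\bu^{\mathrm{FE}}-\sum_i\mathcal B_i(\nabla\cdot\bu^{\mathrm{FE}})$ is admissible and has the same trace on the bed as $\bu^{\mathrm{FE}}$. It satisfies $\sum_i\norm{\tilde\bu-\bu^{\mathrm{FE}}}_i^p\le Cd/k$. Hence $\mathcal J(\tilde\bu)-\mathcal J(\bu)\le Cdk^{-1/p}$.

On the other hand, let $\bv=\tilde\bu-\bu$. The Euler--Lagrange equation for $\bu$, followed by H\"older's inequality, \eqref{eq:korn} and \eqref{eq:uloc}, gives
\[
\mathcal J(\tilde\bu)-\mathcal J(\bu)\ge c\int_\Omega\big(|\strain(\bu)|+|\strain(\bv)|\big)^{p-2}|\strain(\bv)|^2+c\int_{\Gamma_b}|\bv|^2\ge c'\sum_i\min(1,\norm{\bv}_i^2)\,.
\]
Since $\Psi$ is bounded and Lipschitz, $\norm{G^{(\ell)}(\btheta)-G(\bvartheta)}^2\le Cdk^{-1/p}$.

It remains to compare $G(\bvartheta)$ with $G(\btheta)$. By Proposition~\ref{prop:glen}, $|G_i(\bvartheta)-G_i(\btheta)|^2\le Ct^{-\kappa}$ unless $\Lambda(i,2t)$ contains a site with $|\theta_j|>A$. There are at most $\norm{\btheta}^2/A^2$ such sites. Therefore
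\[
\norm{G^{(\ell)}(\btheta)-G(\btheta)}^2\le C(k^{-1/p}+t^{-\kappa})\,d+Ct^DA^{-2}\norm{\btheta}^2\,.
\]
Choose $t$, then $A$ and $k$, and then the mesh width and $\sigma$. The bound also shows that $G$ is measurable, as a pointwise limit of smooth maps.
\end{proof}

\subsection{Cost bound for the inference of basal sliding}

\begin{theorem}\label{thm:glacier}
Consider the model of Section~\ref{sec:model} with any Glen exponent $n>1$, under Assumption~\ref{asm:ice}. Let the data satisfy (F) for a flowline or (P) for an ice sheet. For every $\epsilon,h>0$ there are finite element levels, a window radius, a particle number, a step size and iteration counts, all independent of the horizontal extent $m$, for which localized MLSVGD started from the prior satisfies \eqref{eq:main}. Here $\pi$ is the posterior of the unregularized continuum model. The number of forward and adjoint solves is independent of $m$, and each solve has $O(m^D)$ unknowns.
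\end{theorem}

\begin{proof}
Propositions~\ref{prop:glen} and~\ref{prop:fem} verify the hypotheses of Theorem~\ref{thm:main} with constants independent of $m$. One gradient of $\log\pi^{(\ell)}$ takes one minimization of $\mathcal J^{\mathrm{FE}}$ and one linear solve with its Hessian. The mesh width on each level is independent of $m$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For bounded, local forward maps with smooth, local surrogates, localized MLSVGD recovers the posterior marginals on average with a number of model evaluations that does not grow with the domain. This holds for sub-Gaussian data on a line. In the plane, it holds for data drawn from the model with a randomly perturbed prior mean. Stokes flow with Glen's law is such a model for every exponent $n>1$, under the conditions of Section~\ref{sec:model}. Three questions remain open: how the cost depends on the accuracy and on the noise level, how much the coarse levels save in this regime, and whether the planar result holds for a fixed true parameter with only the noise random.

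\begin{thebibliography}{99}

\bibitem{ADM} G.~Acosta, R.~G. Dur\'an, and M.~A. Muschietti. Solutions of the divergence operator on John domains. \emph{Adv. Math.}, 206:373--401, 2006.

\bibitem{AW} M.~Aizenman and J.~Wehr. Rounding effects of quenched randomness on first-order phase transitions. \emph{Comm. Math. Phys.}, 130:489--528, 1990.

\bibitem{AHPP} T.~Alsup, T.~Hartland, B.~Peherstorfer, and N.~Petra. Further analysis of multilevel Stein variational gradient descent with an application to the Bayesian inference of glacier ice models. arXiv:2212.03366.

\bibitem{AVP} T.~Alsup, L.~Venturi, and B.~Peherstorfer. Multilevel Stein variational gradient descent with applications to Bayesian inverse problems. arXiv:2104.01945.

\bibitem{BBG} S.~Banerjee, K.~Balasubramanian, and P.~Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469.

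\bibitem{BLP} J.~Bricmont, J.~L. Lebowitz, and C.~E. Pfister. On the equivalence of boundary conditions. \emph{J. Stat. Phys.}, 21:573--582, 1979.

\bibitem{CCCF} L.~Chizat, M.~Colombo, R.~Colombo, and X.~Fern\'andez-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456.

\bibitem{CLT} T.~Cui, S.~Liu, and X.~T. Tong. Stein's method for marginals on large graphical models. arXiv:2410.11771.

\bibitem{DHP} P.~Dario, M.~Harel, and R.~Peled. Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711.

\bibitem{DMS} S.~Demko, W.~F. Moss, and P.~W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43:491--499, 1984.

\bibitem{DRS} L.~Diening, M.~R\r{u}\v{z}i\v{c}ka, and K.~Schumacher. A decomposition technique for John domains. \emph{Ann. Acad. Sci. Fenn. Math.}, 35:87--114, 2010.

\bibitem{EM} A.~El~Alaoui and A.~Montanari. On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313.

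\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51:1261--1282, 2005.

\bibitem{HS} R.~Holley and D.~Stroock. Diffusions on an infinite dimensional torus. \emph{J. Funct. Anal.}, 42:29--63, 1981.

\bibitem{Improved} Improved analysis of Stein variational gradient descent. Preprint, arXiv:2612.41400.

\bibitem{IPSG} T.~Isaac, N.~Petra, G.~Stadler, and O.~Ghattas. Scalable and efficient algorithms for the propagation of uncertainty from data through inference to prediction for large-scale problems, with application to flow of the Antarctic ice sheet. \emph{J. Comput. Phys.}, 296:348--368, 2015.

\bibitem{LMRRW} K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman, and D.~X. Wu. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

\bibitem{LW} Q.~Liu and D.~Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. In \emph{Advances in Neural Information Processing Systems}, 2016.

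\bibitem{MTM} M.~Morzfeld, X.~T. Tong, and Y.~M. Marzouk. Localization for MCMC: sampling high-dimensional posterior distributions with local structure. \emph{J. Comput. Phys.}, 380:1--28, 2019.

\bibitem{NW} R.~Nickl and S.~Wang. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. arXiv:2009.05298.

\bibitem{PMSG} N.~Petra, J.~Martin, G.~Stadler, and O.~Ghattas. A computational framework for infinite-dimensional Bayesian inverse problems, Part II: Stochastic Newton MCMC with application to ice sheet flow inverse problems. \emph{SIAM J. Sci. Comput.}, 36:A1525--A1555, 2014.

\bibitem{RvH} P.~Rebeschini and R.~van Handel. Phase transitions in nonlinear filtering. arXiv:1401.6450.

\bibitem{Toupin} R.~A. Toupin. Saint-Venant's principle. \emph{Arch. Rational Mech. Anal.}, 18:83--96, 1965.

\bibitem{WZL} D.~Wang, Z.~Zeng, and Q.~Liu. Stein variational message passing for continuous graphical models. In \emph{International Conference on Machine Learning}, 2018.

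\bibitem{Wang} S.~Wang. Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability. arXiv:2601.09007.

\bibitem{WZ} S.~Weissmann and J.~Zech. On the mean-field limit for Stein variational gradient descent: stability and multilevel approximation. arXiv:2402.01320.

\bibitem{Zhuo} J.~Zhuo, C.~Liu, J.~Shi, J.~Zhu, N.~Chen, and B.~Zhang. Message passing Stein variational gradient descent. In \emph{International Conference on Machine Learning}, 2018.

\end{thebibliography}

\end{document}
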